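# High-dimensional Location Estimation from Smoothed Samples: the √d Threshold and the Rate √d/n

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Lee and Price estimate the translation of a known distribution on $\mathbb R^d$ by adding Gaussian noise to $n$ samples and taking one Newton step. For spherical covariance, they need $n\gtrsim d$ to approach the Cramér–Rao bound of the smoothed distribution. We determine how far this can be improved by estimators that see only the smoothed samples. Suppose that the covariance of the distribution is at most a fixed multiple of the smoothing covariance, and that $d$ exceeds a universal constant. Then, for every $n$, the worst-case ratio of the minimax mean squared error to the Cramér–Rao bound is
$$1+\Theta\big(\min\{1,\sqrt d/n\}\big).$$
So in this setting, order $\sqrt d$ samples are necessary and sufficient. The hard distributions are built from error-correcting codes just below channel capacity. To analyze them, we prove a finite-sample Cramér–Rao inequality in which the estimation error acts as further smoothing.

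## 1 Introduction

Let $f$ be a known distribution on $\mathbb R^d$ with covariance $\Sigma$. In location estimation we observe $n$ independent draws from $f$, all translated by an unknown vector $\lambda$, and must recover $\lambda$. For large $n$ the best error is governed by the Fisher information, but how large $n$ must be depends on the fine structure of $f$.

Gupta, Lee and Price (2023) remove this dependence by smoothing. They add $\mathcal N(0,R)$ noise to each sample, where $R=r^2I_d$, and compete with the Fisher information $\mathcal I_R$ of $f_R=f*\mathcal N(0,R)$. For $r^2\le\|\Sigma\|$, their estimator satisfies
$$\|\hat\lambda-\lambda\|\le(1+\eta)\sqrt{\frac{\operatorname{Tr}\mathcal I_R^{-1}}n}+5\sqrt{\frac{\|\mathcal I_R^{-1}\|\log(4/\delta)}n}\tag{1}$$
with probability $1-\delta$, provided that
$$n\gtrsim_\eta\Big(\frac{\|\Sigma\|}{r^2}\Big)^2\Big(\log\frac2\delta+d_{\rm eff}(\mathcal I_R^{-1})+\frac{d_{\rm eff}(\Sigma)^2}{d_{\rm eff}(\mathcal I_R^{-1})}\Big).\tag{2}$$
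Here $d_{\rm eff}(A)=\operatorname{Tr}A/\|A\|$. For spherical $\Sigma$ this asks for $n\gtrsim d$, and the version for a single coordinate asks for $n\gtrsim d^2$. They also ask how fast the Cramér–Rao bound can be approached, suggesting $1+1/\sqrt n$ in general and $1+1/n$ for special classes.

We settle the dependence on $d$ and $n$, in mean square, for **smoothed estimators**. These see only the perturbed samples, but may use $f$ in any way and take unlimited time. Equivalently, we study the ordinary minimax problem for the location family of $f_R$. The Newton step of Gupta et al. is of this kind. Their initial estimate can also be computed after perturbing, at the price of replacing $\Sigma$ by $\Sigma+R$ in (2). Our lower bounds do not apply to estimators that use the unperturbed samples.

**Why the dimension matters.** Let $f$ be uniform on a random code whose log-size is a large multiple of $\sqrt d$ below the capacity of the channel $x\mapsto x+\mathcal N(0,R)$. A smoothed sample can usually be decoded, so $\mathcal I_R\approx R^{-1}$, as if $f$ were a point mass. However, raising the noise variance by a factor $1+O(1/\sqrt d)$ destroys decodability. Not knowing $\lambda$ acts like raising it by a factor of at least $1+1/n$. The Fisher information should therefore be unusable until $n\approx\sqrt d$.

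**Our results.** For $\kappa\ge1$, define the worst-case relative excess risk
$$\Delta(n,d,\kappa)=\sup_{f:\ \|\Sigma\|\le\kappa r^2}\ \frac{\inf_{\hat\lambda}\sup_\lambda\mathbb E\|\hat\lambda-\lambda\|^2}{\operatorname{Tr}(\mathcal I_R^{-1})/n}-1,$$
where the infimum is over smoothed estimators. Throughout, $c$, $C$ and $d_0$ are positive universal constants.

**Theorem 1.1 (Rate of convergence).** For all $d\ge d_0$, $n\ge1$ and $\kappa\ge1$,
$$c\,\kappa\min\{1,\sqrt d/n\}\le\Delta(n,d,\kappa)\le\kappa .$$
If also $n\ge C\kappa^2\sqrt d$, then $\Delta(n,d,\kappa)\le C\kappa^2\sqrt d/n$. In particular, $\Delta=\Theta_\kappa(\min\{1,\sqrt d/n\})$.

For fixed $\kappa$, both rates suggested by Gupta et al. occur. The excess has order $1/n$ in any fixed dimension $d\ge d_0$, and order $1/\sqrt n$ at their threshold $n\asymp d$.

Below $\kappa\sqrt d$ samples, the loss also occurs with high probability.

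**Theorem 1.2 (Sample threshold).** Let $d\ge d_0$, $\kappa\ge1$ and $n\le c\kappa\sqrt d$. There is an $f$ with $\|\Sigma\|\le\kappa r^2$ and $d_{\rm eff}(\mathcal I_R^{-1})\ge0.99d$ with the following property. For every smoothed estimator there is a $\lambda$ at which, with probability at least $0.99$,
$$\|\hat\lambda-\lambda\|^2\ge\max\Big\{\frac76,\ 1+c\kappa\min\{1,\sqrt d/n\}\Big\}\frac{\operatorname{Tr}\mathcal I_R^{-1}}n .$$

So for $\eta=0.05$, fixed $\delta\le1/2$ and large $d$, no smoothed estimator satisfies (1) for all such $f$ at this sample size.

The upper bound comes from a modified Newton step, and holds in all directions at once.

**Theorem 1.3 (Estimator).** Let $d\ge1$, $\kappa\ge1$, $\|\Sigma\|\le\kappa r^2$ and $n\ge C\kappa^2\sqrt d$. Algorithm 1 is an unbiased smoothed estimator with
$$\operatorname{Cov}(\hat\lambda)\preceq\Big(1+\frac{C\kappa^2\sqrt d}n\Big)\frac{\mathcal I_R^{-1}}n .$$

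This keeps the factor $\kappa^2$ of (2) and likewise needs only a finite covariance. It replaces $d$, and $d^2$ for a single coordinate, by $\sqrt d$. Unlike (1), it is a second-moment bound, and it uses the ambient dimension.

The lower bound for large $n$ rests on an inequality that holds for each distribution separately. Let $V_n$ be the smallest covariance of a translation-equivariant smoothed estimator.

**Theorem 1.4 (Finite-sample Cramér–Rao inequality; see Theorem 5.2).** For every $f$ with finite covariance and every $n\ge1$,
$$V_n\succeq\sum_{k=n}^\infty\frac1{(k+1)^2}\,\mathcal I_{(1+1/k)R}^{-1}.$$

The weights sum to at least $1/(n+1)$, so this is essentially an average of Cramér–Rao bounds at slightly larger smoothing levels. Equality holds when $f$ is a point mass.

### 1.1 Notation

From now on we rescale so that $r=1$. We write $\gamma_v$ for the density of $\mathcal N(0,vI_d)$ and set $g=f*\gamma_1$. The observations are $X_i=\lambda+Y_i$, where $Y_i=U_i+Z_i$ with independent $U_i\sim f$ and $Z_i\sim\gamma_1$.

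Let $s=\nabla\log g$ be the score. Let $\mathcal I(t)$ be the Fisher information of $g*\gamma_t$, which is non-increasing in $t$, and put $\mathcal I=\mathcal I(0)$. We use the standard facts
$$s(Y)=-\mathbb E[Z\mid Y],\qquad\mathbb E[Ys(Y)^\top]=-I_d,\qquad\operatorname{Cov}(Y)^{-1}\preceq\mathcal I\preceq I_d.\tag{3}$$

Let $\mathcal D_n$ be the $\sigma$-field generated by the differences $Y_i-Y_1$ for $i\le n$. The best equivariant estimator is Pitman's. Its error is $T_n=Y_1-\mathbb E[Y_1\mid\mathcal D_n]$, so $V_n=\operatorname{Cov}(T_n)$. We use the classical theorem that $\operatorname{Tr}V_n$ is the minimax mean squared error among all estimators based on $X_1,\dots,X_n$ (Girshick and Savage, 1951; Kiefer, 1957).

The symbol $\lesssim$ hides a universal constant, and $c,C$ may change from line to line.

## 2 Related work

Gupta, Lee, Price and Valiant (2022) introduced smoothed location estimation in one dimension. They also proved that their error is asymptotically optimal for smoothed distributions. Compton and Valiant (2025) study when two-point testing rates are attainable for location. Neither result gives a dimension-dependent gap above the smoothed Cramér–Rao bound. As far as we know, (2) was the best sample bound for attaining that bound with general $f$.

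For a fixed regular model, a relative excess of order $1/n$ is classical (Efron, 1975). That expansion is not uniform in the model or the dimension. Kagan, Yu, Barron and Madiman (2013) proved that $nV_n$ is non-increasing. Theorem 1.4 comes from a different lower bound on $V_n-V_{n+1}$.

The coding phenomena behind our example are known.

- Reliable codes exist within $O(\sqrt d)$ of capacity (Polyanskiy, Poor and Verdú, 2010).
- Their output is within relative entropy $O(\sqrt d)$ of a Gaussian (Polyanskiy and Verdú, 2014).
- The denoising error of a random code jumps at capacity (Merhav, Guo and Shamai, 2010).
- Xun and Price (2026) use the narrow range of informative noise levels of a random codebook to prove an $\widetilde\Omega(\sqrt d)$ query lower bound for diffusion sampling.

The two uses of Jensen's inequality in Appendix A.1 follow Hou and Kramer (2013) and Yassaee, Aref and Gohari (2013). Our contribution is to turn such codes into sharp lower bounds for location estimation.

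Algorithm 1 uses the Newton step of Gupta et al. (2023) and exchanges the roles of two half-samples as in Schick (1986). Lemma 4.1 adapts the second-moment identity for Gaussian mixtures (Ingster and Suslina, 2003).

## 3 A lower bound from codes near capacity

This section describes the construction. The proofs are in Appendix A.

We place a code of weight $p$ on a Gaussian background with nearly the same second moments. Put $K=1+\kappa/2$ and
$$f=(1-p)\,\mathcal N(0,(K-1)I_d)+\frac pN\sum_{j=1}^N\delta_{\theta_j},\qquad q=p+\frac{1-p}K .$$
If each sample came labelled with its mixture component, the Fisher information would be $qI_d$. The next lemma makes the labels almost unnecessary, while keeping $g$ close to a Gaussian.

**Lemma 3.1.** There is a universal constant $C_0$ such that, for $d\ge d_0$, $K\ge3/2$ and $1/K\le p\le1$, some $N$ and $\theta_1,\dots,\theta_N$ satisfy:

(a) $\big\|\frac1N\sum_j\theta_j\theta_j^\top-(K-1)I_d\big\|\le(K-1)/100$;

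(b) $\mathrm{KL}(g\,\|\,\gamma_K)\le C_0\,p\sqrt d$;

(c) $0.99\,qI_d\preceq\mathcal I\preceq qI_d$.

**Few samples.** Under Gaussian noise $\gamma_K$, beating the sample mean by a constant factor has probability $e^{-\Omega(d)}$. By (b), switching to noise $g$ costs relative entropy only $O(np\sqrt d)$. So the sample mean remains nearly optimal while $np\ll\sqrt d$, although (c) predicts a gain by a factor $Kq$.

**Many samples.** Take $p=1/K$. Then (b) and (c) force $\operatorname{Tr}\mathcal I(t)$ to lose a constant fraction of its value by $t=O(1/\sqrt d)$. Somewhere in this range it loses a fraction $\Omega(K\sqrt d/n)$ over an interval of length $O(K/n)$. We move the model to the start of that interval and apply Theorem 5.2.

## 4 An estimator with $\sqrt d$ samples

This section describes the algorithm. The proofs are in Appendix B. Since $f$ is known, we may assume that it has mean zero. Set
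$$k=\lfloor n/16\rfloor,\qquad a=\frac{\kappa\sqrt d}k,\qquad\rho=k\sqrt a,\qquad\mu=\mathbb E\big[Y\ \big|\ \|Y-Y'\|\le\rho\big],$$
where $Y,Y'\sim g$ are independent.

> **Algorithm 1: Two-sided Newton step**
>
> **Input:** the model $f$ and smoothed samples $X_1,\dots,X_n$.
>
> 1. Split the samples into halves $H_1,H_2$ whose sizes differ by at most one. For $j=1,2$, perform steps 2–4.
> 2. Form $4k$ disjoint pairs from the half other than $H_j$. Call a pair *close* if its members are within distance $\rho$.
> 3. If fewer than $k$ pairs are close, let $\hat\lambda_j$ be the mean of $H_j$.
> 4. Otherwise, average the first members of the first $k$ close pairs and subtract $\mu$ to get $\lambda_j$. Set $\hat\lambda_j=\lambda_j-|H_j|^{-1}\sum_{i\in H_j}\mathcal I^{-1}s(X_i-\lambda_j)$.
> 5. Let $\tilde\lambda=(|H_1|\hat\lambda_1+|H_2|\hat\lambda_2)/n$. Return $\hat\lambda=\tilde\lambda-\mathbb E_{\lambda=0}[\tilde\lambda]$.

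The vector subtracted in step 5 depends only on $f$, $\kappa$ and $n$. Since $\tilde\lambda$ is equivariant, $\hat\lambda$ is unbiased.

**The initial estimate.** Let $\epsilon=\lambda-\lambda_j$ be the initial error in step 4. Gupta et al. require $\|\epsilon\|\le1/2$, which already costs about $d$ samples. We allow $\|\epsilon\|$ to be large. We need only that $\epsilon$, as a random vector, is hard to detect underneath the smoothing noise.

**Lemma 4.1.** Under the hypotheses of Theorem 1.3, and given that step 4 is reached, $\epsilon$ is a sum of $k$ i.i.d. centered vectors. If $u$ is a sum of at most $k$ of them and $Z\sim\gamma_1$ is independent, then $\mathrm{KL}(Z+u\,\|\,Z)\lesssim a^2$.

**The Newton step.** Compare it with the ideal step started at the true $\lambda$. The difference has two parts: (I) sampling noise in $s(Y_i+\epsilon)-s(Y_i)$, and (II) a conditional bias that depends on $\epsilon$. Lemma 4.1 bounds the relative variance of (I) by $O(\kappa a)$. Step 5 removes the mean of (II), and its relative variance is also $O(\kappa a)$.

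By equivariance, the difference between $\tilde\lambda$ and the ideal step is exactly uncorrelated with the ideal step. The excess is therefore $O(\kappa a)$, with no square root lost to a cross term.

## 5 A finite-sample Cramér–Rao inequality

Write $S_n=\sum_{i\le n}s(Y_i)$.

**Lemma 5.1.** If $T$ is square-integrable and $T-Y_1$ is $\mathcal D_n$-measurable, then $\mathbb E[TS_n^\top]=-I_d$.

*Proof.* Given the differences $Y_i-Y_1=x_i$, the density of $Y_1$ is proportional to $\prod_ig(y+x_i)$, and $S_n$ is its score. This product has an integrable gradient, because $g$ is bounded and $\nabla g$ is integrable. The gradient therefore integrates to zero, and $\mathbb E[S_n\mid\mathcal D_n]=0$. Hence $\mathbb E[TS_n^\top]=\mathbb E[Y_1S_n^\top]=-I_d$ by (3). ∎

We allow the Gaussian part of the noise to have a random scale. This is what produces the factor $\kappa$ in the lower bound for large $n$.

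**Theorem 5.2.** Suppose that $Y\sim g$ has finite covariance and can be written as $U+\sigma Z$, where $\sigma\ge1$ and $Z\sim\gamma_1$ is independent of $(U,\sigma)$. For independent copies $\sigma_i$, let
$$\tau_k=\Big(\sum_{i\le k}\sigma_i^{-2}\Big)^{-1},\qquad J_k=\mathbb E\,\mathcal I(\tau_k).$$
Then $V_k-V_{k+1}\succeq J_k^{-1}/(k+1)^2$ for every $k\ge1$. Consequently,
$$V_n\succeq\sum_{k\ge n}\frac{J_k^{-1}}{(k+1)^2}.$$

Theorem 1.4 is the case $\sigma\equiv1$. The idea is to reveal the hidden variables $(U_i,\sigma_i)$ of the first $k$ samples. This still leaves Gaussian uncertainty of variance $\tau_k$ about $\lambda$, which blurs sample $k+1$.

*Proof.* **The update from one more sample.** Let $D=T_k-T_{k+1}$. It is $\mathcal D_{k+1}$-measurable and $\mathbb E[T_{k+1}\mid\mathcal D_{k+1}]=0$, so
$$V_k-V_{k+1}=\mathbb E[DD^\top].$$
The error $T_{k+1}$ is symmetric in the samples. Lemma 5.1 therefore gives $\mathbb E[T_{k+1}s(Y_{k+1})^\top]=-I_d/(k+1)$. Since $T_k$ is independent of $Y_{k+1}$,
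$$\mathbb E[D\,s(Y_{k+1})^\top]=I_d/(k+1).\tag{4}$$

**Projecting the score.** Let $L=(U_i,\sigma_i)_{i\le k}$ and $G=\tau_k\sum_{i\le k}Z_i/\sigma_i$. Given $L$, we have $G\sim\gamma_{\tau_k}$ and $\operatorname{Cov}(\sigma_iZ_i,G)=\tau_kI_d$. Thus, given $L$, the pair $(G,Y_{k+1})$ is independent of $(Y_i-G)_{i\le k}$. It follows that
$$W:=\mathbb E[s(Y_{k+1})\mid L,Y_1-G,\dots,Y_{k+1}-G]=\mathbb E[s(Y_{k+1})\mid L,Y_{k+1}-G].$$
The score of an independent sum is the conditional expectation of the score of either summand (Blachman, 1965). So $W$ is the score of $g*\gamma_{\tau_k}$ at $Y_{k+1}-G$, and $\mathbb E[WW^\top]=J_k$.

**Conclusion.** The update $D$ is a function of $Y_1-G,\dots,Y_{k+1}-G$, so (4) gives $\mathbb E[DW^\top]=I_d/(k+1)$. The second-moment matrix of $D-J_k^{-1}W/(k+1)$ is therefore $\mathbb E[DD^\top]-J_k^{-1}/(k+1)^2$, and it is positive semidefinite. Summing over $k$ gives the second claim. ∎

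## 6 Conclusion and Future Work

For fixed $\kappa$ and large $d$, smoothed estimators approach the Cramér–Rao bound in mean square after order $\sqrt d$ samples, at worst-case rate $\sqrt d/n$.

We have not determined the exact dependence on $\kappa$. For a small constant excess, our bounds place the threshold between $\kappa\sqrt d$ and $\kappa^2\sqrt d$. We also leave open whether an estimator with this sample size can have the subgaussian tails of (1).

## References

- N. Blachman. The convolution inequality for entropy powers. *IEEE Trans. Inf. Theory*, 1965.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- S. Compton, G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.
- B. Efron. Defining the curvature of a statistical problem. *Ann. Statist.*, 1975.
- M. Girshick, L. Savage. Bayes and minimax estimates for quadratic loss functions. *Second Berkeley Symposium*, 1951.
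- S. Gupta, J. Lee, E. Price. High-dimensional location estimation via norm concentration for subgamma vectors. arXiv:2302.02497, 2023.
- S. Gupta, J. Lee, E. Price, P. Valiant. Finite-sample maximum likelihood estimation of location. arXiv:2206.02348, 2022.
- J. Hou, G. Kramer. Informational divergence approximations to product distributions. *Canadian Workshop on Information Theory*, 2013.
- Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.
- A. Kagan, T. Yu, A. Barron, M. Madiman. Contribution to the theory of Pitman estimators. arXiv:1302.3238, 2013.
- J. Kiefer. Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.*, 1957.
- N. Merhav, D. Guo, S. Shamai. Statistical physics of signal estimation in Gaussian noise. *IEEE Trans. Inf. Theory*, 2010.
- Y. Polyanskiy, H. V. Poor, S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory*, 2010.
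- Y. Polyanskiy, S. Verdú. Empirical distribution of good channel codes with non-vanishing error probability. *IEEE Trans. Inf. Theory*, 2014.
- A. Schick. On asymptotically efficient estimation in semiparametric models. *Ann. Statist.*, 1986.
- Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
- M. Yassaee, M. Aref, A. Gohari. A technique for deriving one-shot achievability results in network information theory. *ISIT*, 2013.

## A Complete analysis of the lower bound

The constants are chosen in the order $C_0$, then $c_0$ (Appendix A.2), then $d_0$.

### A.1 Constructing the code

*Proof of Lemma 3.1.* Let $N=\lfloor pK^{d/2}e^{-3000\sqrt d}\rfloor$. Since $p\ge1/K$ and $K\ge3/2$, we have $N\ge d^3$ for $d\ge d_0$. Also
$$b:=\log(pK^{d/2}/N)\in[3000\sqrt d,\ 3000\sqrt d+1].$$
Draw the $\theta_j$ independently from $\gamma_{K-1}$, and write
$$\ell_j(y)=\frac pN\frac{\gamma_1(y-\theta_j)}{\gamma_K(y)},\qquad\ell=\frac g{\gamma_K}=1-p+\sum_j\ell_j .$$
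For fixed $y$ we have $\mathbb E\ell_j(y)=p/N$. So $\mathbb E\ell(y)=1$, and $\ell(y)-\ell_1(y)$ is independent of $\theta_1$ with mean at most $1$. Moreover,
$$\ell_1(\theta_1+Z)=e^{b+\zeta},\qquad\zeta=\frac{\|\theta_1+Z\|^2}{2K}-\frac{\|Z\|^2}2 .$$
Each term of $\zeta$ is distributed as $\chi_d^2/2$, so $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le2d$.

**Relative entropy.** Split $\int g\log\ell$ over the components of $g$. The background contributes at most $0$ in expectation, by Jensen's inequality. For the code, use symmetry and apply Jensen's inequality over $\theta_2,\dots,\theta_N$. This gives
$$\mathbb E\,\mathrm{KL}(g\|\gamma_K)\le p\,\mathbb E\log(1+e^{b+\zeta})\le p(1+b+\sqrt{2d}).$$

**Decoding.** For a fixed code, let $\Lambda\in\{0,\dots,N\}$ be the component that generated $Y$, with $0$ for the background. Let $\Lambda'$ be a fresh draw from the law of $\Lambda$ given $Y$, and put $\pi=\Pr[\Lambda'\ne\Lambda\mid\Lambda\ne0]$. The function $x\mapsto x/(x+\ell_1)$ is increasing and concave. Jensen's and Chebyshev's inequalities give
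$$\mathbb E\pi=\mathbb E\,\frac{\ell-\ell_1}\ell(\theta_1+Z)\le\mathbb E\frac1{1+e^{b+\zeta}}\le e^{-b/2}+\frac{8d}{b^2}\le10^{-6}.$$

**Fixing a code.** The matrix in (a) has expected squared Frobenius norm $(K-1)^2d(d+1)/N$. By Markov's inequality, some code has this squared norm, the relative entropy and $\pi$ all at most four times their expectations. That code satisfies (a), (b) and $\pi\le4\cdot10^{-6}$.

**Fisher information.** Let $\xi$ be the score of component $\Lambda$ at $Y$. That is, $\xi=\theta_\Lambda-Y$ if $\Lambda\ne0$, and $\xi=-Y/K$ otherwise. Define $\xi'$ from $\Lambda'$ in the same way. Then $s(Y)=\mathbb E[\xi\mid Y]$ and $\mathbb E\xi\xi^\top=qI_d$, so $\mathcal I\preceq qI_d$.

The two labels are exchangeable given $Y$, so $\Pr[\Lambda\ne\Lambda']\le2p\pi$. For a unit vector $w$ we have $\mathbb E\langle w,\xi\rangle^4\le3q$. Hence
$$q-w^\top\mathcal Iw=\tfrac12\mathbb E\langle w,\xi-\xi'\rangle^2\le2\,\mathbb E\big[\langle w,\xi\rangle^2\mathbf 1_{\Lambda\ne\Lambda'}\big]\le2\sqrt{6qp\pi}\le\frac q{100}.$$
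This proves (c). ∎

By (a), the covariance of $f$ is at most $1.01(K-1)I_d=0.505\kappa I_d$. By (c), $d_{\rm eff}(\mathcal I^{-1})\ge0.99d$.

### A.2 Few samples

*Proof of Theorem 1.2.* Since $K\ge\kappa/2$, it suffices to treat $n\le c_0K\sqrt d$ for a small universal $c_0\le1$. Apply Lemma 3.1 with $p=\min\{1,c_0\sqrt d/n\}\ge1/K$.

Draw $\lambda\sim\gamma_{1000K/n}$. Let $P_1$ and $P_0$ be the joint laws of $\lambda$, the samples and the estimate, under noise $g$ and $\gamma_K$ respectively. By (b),
$$\mathrm{KL}(P_1\|P_0)\le nC_0p\sqrt d\le C_0c_0d.$$
Let $E$ be the event $\|\hat\lambda-\lambda\|^2\le0.99Kd/n$. Under $P_0$, the posterior of $\lambda$ is Gaussian with covariance $\frac{1000}{1001}\frac KnI_d$. A ball has the most Gaussian mass when centered at the mean, so
$$P_0(E)\le\Pr[\chi^2_d\le0.991d]\le e^{-c_1d}$$
for a universal $c_1>0$. Data processing now gives
$$P_1(E)\le\frac{C_0c_0d+\log2}{c_1d}<0.01$$
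for small $c_0$ and large $d_0$. Thus, at some $\lambda$, the event $E$ has probability below $0.01$.

By (c), $\operatorname{Tr}\mathcal I^{-1}\le d/(0.99q)$. Put $x=Kq-1=p\kappa/2$, and note that $x\ge1-1/K\ge1/3$. Outside $E$,
$$\frac{\|\hat\lambda-\lambda\|^2}{\operatorname{Tr}(\mathcal I^{-1})/n}\ge0.98(1+x)\ge1+\frac x2 .$$
This is at least $7/6$, and at least $1+\frac{c_0}4\kappa\min\{1,\sqrt d/n\}$. ∎

The corresponding ratio for the mean squared error is at least $0.99(1+x/2)\ge1+x/4$. This proves the lower bound of Theorem 1.1 for $n\le c_0K\sqrt d$.

### A.3 Many samples

Now let $n>c_0K\sqrt d$, and apply Lemma 3.1 with $p=1/K$. Then $\frac4{3K}\le q\le\frac2K$, so $\operatorname{Tr}\mathcal I(0)\ge1.32\,d/K$.

**The Fisher information drops quickly.** Let $\nu=\mathbb E\|Y\|^2/d$, so that $|\nu-K|\le K/100$ by (a). The differential entropies satisfy
$$\operatorname{ent}(g)=\frac d2\log(2\pi K)+\frac{d\nu}{2K}-\mathrm{KL}(g\|\gamma_K),$$
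$$\operatorname{ent}(g*\gamma_t)\le\frac d2\log(2\pi(K+t))+\frac{d(\nu+t)}{2(K+t)} .$$
De Bruijn's identity states that $\operatorname{ent}(g*\gamma_t)-\operatorname{ent}(g)=\frac12\int_0^t\operatorname{Tr}\mathcal I(u)\,du$. Since $\mathcal I(\cdot)$ is non-increasing, subtracting gives
$$\operatorname{Tr}\mathcal I(t)\le\frac{1.01\,d}K+\frac{2C_0\sqrt d}{Kt}.$$
Take $t_*=200C_0/\sqrt d$, which is at most $0.4$ for $d\ge d_0$. Then $\operatorname{Tr}\mathcal I(0)-\operatorname{Tr}\mathcal I(t_*)\ge0.3\,d/K$.

**Choosing the model.** Divide $[0,t_*]$ into $m=\lceil8nt_*/K\rceil$ intervals of equal length $\tau\le K/(8n)$. Our assumption on $n$ gives $m\lesssim n/(K\sqrt d)$. One of the intervals, say $[t,t+\tau]$, satisfies
$$\operatorname{Tr}\big(\mathcal I(t)-\mathcal I(t+\tau)\big)\ge\frac{0.3\,d}{Km}\ge\frac{c\,d^{3/2}}n.\tag{5}$$
The hard model is $f*\gamma_t$, read as $f$ if $t=0$. Its covariance is at most $(0.505\kappa+0.4)I_d\preceq\kappa I_d$. Its smoothed Fisher information is $\mathcal I_*=\mathcal I(t)$. We have $\|\mathcal I_*\|\le2/K$ by (c), and $\operatorname{Tr}\mathcal I_*^{-1}\le2Kd$ by (3).

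**Applying Theorem 5.2.** The smoothed model has the required form, with $\sigma^2=1+t$ on the code and $\sigma^2=K+t$ on the background. Thus $\mathbb E\sigma^{-2}\le2/K$.

For every $k$ we have $J_k=\mathbb E\,\mathcal I(t+\tau_k)\preceq\mathcal I_*$. For $k<2n$, Markov's inequality gives $\tau_k\ge K/(8n)\ge\tau$ with probability at least $1/2$. Hence
$$\mathcal I_*-J_k\succeq\tfrac12\big(\mathcal I(t)-\mathcal I(t+\tau)\big)\qquad(k<2n).$$
Convexity of the matrix inverse gives $J_k^{-1}-\mathcal I_*^{-1}\succeq\mathcal I_*^{-1}(\mathcal I_*-J_k)\mathcal I_*^{-1}$. So by (5), for $k<2n$,
$$\operatorname{Tr}J_k^{-1}-\operatorname{Tr}\mathcal I_*^{-1}\ge\frac{\operatorname{Tr}(\mathcal I_*-J_k)}{\|\mathcal I_*\|^2}\gtrsim\frac{K^2d^{3/2}}n\gtrsim\frac{K\sqrt d}n\operatorname{Tr}\mathcal I_*^{-1}.$$
Finally, $\sum_{k\ge n}(k+1)^{-2}\ge\frac1{n+1}$ and $\sum_{n\le k<2n}(k+1)^{-2}\ge\frac1{4n}$. Therefore
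$$\frac{n\operatorname{Tr}V_n}{\operatorname{Tr}\mathcal I_*^{-1}}\ge1-\frac1{n+1}+\frac{cK\sqrt d}n\ge1+\frac{cK\sqrt d}{2n}$$
for $d\ge d_0$. This completes the lower bound of Theorem 1.1. ∎

## B Complete analysis of the estimator

Throughout this appendix, $\mathbb EY=0$ and $\operatorname{Cov}(Y)\preceq2\kappa I_d$. The hypothesis $n\ge C\kappa^2\sqrt d$ makes $\kappa a$ smaller than any prescribed universal constant. We also use $\kappa/k\le a$ and $\rho^2=k\kappa\sqrt d$.

### B.1 The initial estimate

A pair fails to be close with probability at most $4\kappa d/\rho^2\le1/2$. By Hoeffding's inequality, step 3 is used with probability at most $e^{-k/2}$.

Otherwise $\epsilon=y_1+\dots+y_k$, where the *steps* $y_i$ are independent copies of $y=(\mu-\bar Y)/k$. Here $\bar Y$ has the law of $Y$ given $\|Y-Y'\|\le\rho$.

**Lemma B.1.** The steps are centered, and
$$\operatorname{Cov}(y)\preceq\frac{4\kappa}{k^2}I_d,\qquad\mathbb E\big[\|y\|^2\mathbf 1_{\|y\|>3\sqrt a}\big]\le\frac{18a}{k^2}.$$

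*Proof.* The density of $\bar Y$ is at most $2g$. This gives the covariance bound and $\|\mu\|^2\le4\kappa\le\rho^2$.

For $\|x\|>2\rho$, Chebyshev's inequality in the direction of $x$ gives $\Pr[\|x-Y'\|\le\rho]\le8\kappa/\|x\|^2$. Therefore
$$\mathbb E\big[\|\bar Y\|^2\mathbf 1_{\|\bar Y\|>2\rho}\big]\le16\kappa\Pr[\|Y\|>2\rho]\le\frac{8\kappa^2d}{\rho^2}=8a.$$
If $\|y\|>3\sqrt a$, then $\|\bar Y\|>2\rho$ and $k\|y\|\le\frac32\|\bar Y\|$. The second bound follows. ∎

*Proof of Lemma 4.1.* Let $u$ be a sum of $j\le k$ steps. Write each step as $y^\circ+y^\bullet$, where $y^\circ$ is $y\mathbf 1_{\|y\|\le3\sqrt a}$ minus its mean, and split $u=u^\circ+u^\bullet$ accordingly. Lemma B.1 gives
$$\|y^\circ\|\le6\sqrt a,\qquad\operatorname{Cov}(y^\circ)\preceq4\kappa k^{-2}I_d,\qquad\mathbb E\|u^\bullet\|^2\le18a/k\le18a^2.$$

Write $Z=(Z_1+Z_2)/\sqrt2$ with independent standard Gaussians. Then $Z+u$ is a function of the pair $(Z_1+\sqrt2u^\circ,\,Z_2+\sqrt2u^\bullet)$. Data processing, the chain rule and convexity give
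$$\mathrm{KL}(Z+u\|Z)\le\mathrm{KL}(Z+\sqrt2u^\circ\|Z)+\mathbb E\|u^\bullet\|^2 .$$

Let $L$ be the density of $Z+\sqrt2u^\circ$ relative to $\gamma_1$. Let $u'$ and $y'$ be independent copies of $u^\circ$ and $y^\circ$. A Gaussian integral gives $\mathbb E_ZL(Z+\sqrt2u^\circ)=\mathbb E_{u'}e^{2\langle u^\circ,u'\rangle}$. Applying Jensen's inequality first in $Z$ and then in $u^\circ$,
$$\mathrm{KL}(Z+\sqrt2u^\circ\|Z)\le j\,\mathbb E_{u^\circ}\log\mathbb E_{y'}e^{2\langle u^\circ,y'\rangle}\le j\log\mathbb E_{y'}\big(\mathbb E_{y^\circ}e^{2\langle y^\circ,y'\rangle}\big)^j .$$
Since $|2\langle y^\circ,y'\rangle|\le72a\le1$, the innermost expectation is at most $1+16\kappa\|y'\|^2/k^2$. Since $16\kappa\|y'\|^2/k\le576a^2\le1$, its $j$-th power is at most $1+32\kappa\|y'\|^2/k$. The right side is therefore at most $32\kappa\,\mathbb E\|y'\|^2\le128a^2$. ∎

### B.2 The shifted score

We use a standard change of measure. Suppose that $\Phi$ has *scale* $\beta$, meaning that $\mathbb Ee^{|\Phi(U,Z)|/\beta}\le2$. If $x$ is independent of $(U,Z)$ and $D=\mathrm{KL}(Z+x\|Z)$, then
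$$|\mathbb E\Phi(U,Z+x)-\mathbb E\Phi(U,Z)|\lesssim\beta(\sqrt D+D).\tag{6}$$
Indeed, $\log\mathbb Ee^{t(\Phi-\mathbb E\Phi)}\le C\beta^2t^2$ for $|t|\le c/\beta$. The variational formula for relative entropy bounds the left side of (6) by $D/t+C\beta^2t$ for $0<t\le c/\beta$. Optimizing over $t$ gives (6).

Fix $w$ with $w^\top\mathcal I^{-1}w=1$, and put
$$v=\mathcal I^{-1}w,\qquad h=\langle v,s\rangle,\qquad Q(x)=\mathbb E_Yh(Y+x)^2 .$$
By (3), we have $Q(0)=1$, $\|w\|\le1$, $\|v\|^2\le2\kappa$ and $h(Y)=-\mathbb E[\langle v,Z\rangle\mid Y]$. Jensen's inequality shows that $h(U+Z)^2$ has scale $O(\kappa)$.

Let $u$ be a sum of at most $k$ steps. Since $u$ is centered, $\mathrm{KL}(Z+u+x\|Z)=\mathrm{KL}(Z+u\|Z)+\|x\|^2/2$ for fixed $x$. Lemma 4.1 and (6) give
$$\mathbb E\,Q(u)\le1+O(\kappa a)\lesssim1,\qquad\mathbb E\,Q(u+x)\lesssim\kappa(1+\|x\|^2).\tag{7}$$

The next lemma controls the sampling noise (I).

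**Lemma B.2.** $\mathbb E(h(Y+\epsilon)-h(Y))^2\lesssim\kappa a$.

*Proof.* The function $\Phi(U,Z)=(h(U+Z)+\langle v,Z\rangle)^2$ has scale $O(\kappa)$. The residual $h(Y)+\langle v,Z\rangle$ has conditional mean zero given $(Y,\epsilon)$. By orthogonality and (6),
$$\mathbb E\big(h(Y+\epsilon)-h(Y)+\langle v,\epsilon\rangle\big)^2=\mathbb E\Phi(U,Z+\epsilon)-\mathbb E\Phi(U,Z)\lesssim\kappa a.$$
Also $\mathbb E\langle v,\epsilon\rangle^2\le8\kappa^2/k\le8\kappa a$. ∎

### B.3 Fluctuation of the bias

Let $H(x)=\mathbb E_Yh(Y+x)$ and $F(x)=H(x)+\langle w,x\rangle$. Up to sign, $F(\epsilon)$ is the conditional bias (II) in direction $w$. We first bound the effect of one step.

**Lemma B.3.** If $u$ is a sum of at most $k$ steps and $y$ is an independent step, then
$$\mathbb E\big(H(u+y)-H(u)-\langle\nabla H(u),y\rangle\big)^2\lesssim\frac{\kappa a}{k^2},\qquad\mathbb E\|\nabla H(u+y)-\nabla H(u)\|^2\lesssim\frac\kappa{k^2}.$$

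*Proof.* We have $H(u+y)=\mathbb E_{U,Z}\big[h(U+Z+u)e^{\langle y,Z\rangle-\|y\|^2/2}\big]$. Expanding the exponential in Hermite polynomials gives symmetric tensors $A_m=A_m(u)$ with
$$H(u+y)=\sum_{m\ge0}\frac{\langle A_m,y^{\otimes m}\rangle}{\sqrt{m!}},\qquad\sum_m\|A_m\|_F^2\le Q(u).$$
In particular, $H(x)^2+\|\nabla H(x)\|^2\le Q(x)$ for every $x$.

Let $A_m[y]$ be the contraction of $A_m$ with $y$ in one index, and put $\Psi=\sum_{m\ge2}\|A_m[y]\|_F^2$. Then $\Psi\le Q(u)\|y\|^2$. By Lemma B.1 and (7), also $\mathbb E\Psi\le4\kappa k^{-2}\,\mathbb EQ(u)\lesssim\kappa/k^2$.

For $\|y\|\le1$, apply Cauchy–Schwarz to the series and to its gradient. The two squared quantities in the lemma are then $O(\|y\|^2\Psi)$ and $O(\Psi)$ respectively. So the event $\|y\|\le3\sqrt a$ contributes $O(\kappa a/k^2)$ and $O(\kappa/k^2)$.

For $3\sqrt a<\|y\|\le1$, both quantities are $O(Q(u)\|y\|^2)$. For $\|y\|>1$, both are $O(Q(u+y)+Q(u)\|y\|^2)$. In either case, (7) bounds their average over $u$ by $O(\kappa\|y\|^2)$. By Lemma B.1, these events contribute $O(\kappa a/k^2)$. ∎

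**Lemma B.4.** $\operatorname{Var}F(\epsilon)\lesssim\kappa a/k$.

*Proof.* We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). For a function $G$ of independent variables, it gives $\operatorname{Var}G\le\sum_i\mathbb E(G-G_i)^2$ whenever $G_i$ does not depend on the $i$-th variable.

Let $u$ be a sum of $k-1$ steps. Lemmas B.1 and B.3 give
$$\operatorname{Var}F(\epsilon)\le k\,\mathbb E(F(u+y)-F(u))^2\lesssim\frac\kappa k\big(\mathbb E\|\nabla F(u)\|^2+a\big).$$
It remains to show that $\mathbb E\|\nabla F(u)\|^2\lesssim a$. Efron–Stein in each coordinate and Lemma B.3 give
$$\mathbb E\|\nabla F(u)-\mathbb E\nabla F(u)\|^2\lesssim\kappa/k\le a.$$

For the mean, note that $\nabla H(x)=\mathbb E[h(Y+x)Z]$ and $\mathbb E[h(Y)Z]=-\mathcal Iv=-w$. So for a unit vector $\omega$,
$$\langle\omega,\mathbb E\nabla F(u)\rangle=\Big(\mathbb E[h(Y+u)\langle\omega,Z+u\rangle]-\mathbb E[h(Y)\langle\omega,Z\rangle]\Big)-\mathbb E[h(Y+u)\langle\omega,u\rangle].$$
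The function $h(U+Z)\langle\omega,Z\rangle$ has scale $O(\sqrt\kappa)$, so (6) bounds the bracket by $O(\sqrt\kappa\,a)$. The last term is $O(\sqrt{\kappa/k})$, by Cauchy–Schwarz and (7). Both are $O(\sqrt a)$, uniformly in $\omega$. ∎

### B.4 Combining the halves

*Proof of Theorem 1.3.* The ideal step has error $-\mathcal I^{-1}S_n/n$. Let
$$\Gamma=\tilde\lambda-\lambda+\mathcal I^{-1}S_n/n$$
be the deviation from it. Then $\langle w,\Gamma\rangle$ is a convex combination of
$$\Gamma_j=\langle w,\hat\lambda_j-\lambda\rangle+\frac1{|H_j|}\sum_{i\in H_j}h(Y_i),\qquad j=1,2.$$
The choice between steps 3 and 4, and the initial error $\epsilon$, are independent of the samples in $H_j$.

In step 4,
$$\Gamma_j=-\langle w,\epsilon\rangle-\frac1{|H_j|}\sum_{i\in H_j}\big(h(Y_i+\epsilon)-h(Y_i)\big).$$
Its conditional mean given $\epsilon$ is $-F(\epsilon)$. By the law of total variance and Lemmas B.2 and B.4, its variance given step 4 is $O(\kappa a/k)$. Its mean given step 4 is $-\mathbb EH(\epsilon)=O(1)$, by (7).

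In step 3, $\Gamma_j$ is an average of the centered variables $\langle w,Y_i\rangle+h(Y_i)$. Its second moment is $O(\kappa/k)=O(1)$. Altogether,
$$\operatorname{Var}\Gamma_j\lesssim\kappa a/k+e^{-k/2}\lesssim\kappa a/k .$$
This holds for every $w$ with $w^\top\mathcal I^{-1}w=1$, so $\operatorname{Cov}(\Gamma)\preceq C(\kappa a/k)\,\mathcal I^{-1}$.

Since $\tilde\lambda$ is equivariant, Lemma 5.1 gives $\mathbb E[\Gamma S_n^\top]=-I_d+I_d=0$. Therefore
$$\operatorname{Cov}(\hat\lambda)=\frac{\mathcal I^{-1}}n+\operatorname{Cov}(\Gamma)\preceq\Big(1+\frac{C\kappa^2\sqrt d}n\Big)\frac{\mathcal I^{-1}}n .\qquad∎$$

*Proof of the upper bounds in Theorem 1.1.* By (3), the sample mean has covariance at most $(\kappa+1)I_d/n\preceq(\kappa+1)\mathcal I^{-1}/n$. Hence $\Delta\le\kappa$. For $n\ge C\kappa^2\sqrt d$, take traces in Theorem 1.3. Together these give $\Delta\lesssim\kappa^3\min\{1,\sqrt d/n\}$ for every $n$, which matches the lower bound for fixed $\kappa$. ∎
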